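\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tensor}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\troot}{t_{\mathrm{root}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Well-conditioned tensors on the Hierarchical Tucker manifold - a sharp bound for all trees and ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimization methods for \emph{Hierarchical Tucker} (HT) tensors invert the Gramian matrices of the format, and can be regularized to keep all of these matrices well conditioned. We ask whether the manifold always contains a tensor with this property. The Gramians constrain one another, and there are ranks for which they cannot all be multiples of the identity. We show that these obstructions do not accumulate along the dimension tree: every nonempty HT manifold contains a tensor whose Gramians all have condition number at most $4/3$, regardless of the order, the tree and the ranks. When all ranks are at least $a\ge 2$, the bound improves to $a^2/(a^2-1)$. This constant is optimal for every $a$, already for tensor trains. For Tucker tensors of arbitrary order, the optimal universal constant is $2/\sqrt3$. As applications, we determine the minimum of the Gramian regularizer to within $1.1\%$ and the least condition number of the Gauss-Newton Hessian to within a factor of $16/9$.
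\end{abstract}
\maketitle

\section{Introduction}
The nonzero singular values of a rank-$k$ matrix can be chosen freely. In particular, every manifold of fixed-rank matrices contains perfectly conditioned points. An algorithm that encounters an ill-conditioned matrix can therefore never blame the manifold itself.

For tensors, this is no longer clear. A tensor $\tensor{X}$ on the Hierarchical Tucker (HT) manifold $\HT$, with dimension tree $T$ and ranks $\mathbf{k}=(k_t)_{t\in T}$, has one matricization $X^{(t)}$ for each node $t$. The squared nonzero singular values of $X^{(t)}$ are the eigenvalues of a $k_t\times k_t$ \emph{Gramian} $G_t$. Da Silva and Herrmann \cite{DH} invert these matrices in their Gauss-Newton method, and they add the regularizer
\begin{align}
\label{eq:reg}
R(\tensor{X})=\sum_{t\in T\setminus\troot}\big(\tr(G_t)+\tr(G_t^{-1})\big)
\end{align}
to their objective so that all of the matricizations stay well conditioned at once. This presupposes that $\HT$ contains a tensor for which they are. In this work, we ask whether it does. Writing $\kappa$ for the condition number, we wish to bound
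\begin{align}
\label{eq:problem}
\kappa^*(T,\mathbf{k})=\inf_{\tensor{X}\in\HT}\ \max_{t\in T\setminus\troot}\kappa(G_t).
\end{align}

The answer is not always $1$. For instance, no nonzero $2\times3\times5$ tensor has three Gramians that are all multiples of the identity. In a tree, each interior Gramian is shared by two transfer tensors, so the defect created at one node is passed on to the next. Joining well-conditioned transfer tensors by rescaling them only bounds the result by the \emph{product} of the defects along a path, which is exponential in the depth of $T$. We prove that nevertheless
\begin{align}
\label{eq:answer}
\sup\big\{\kappa^*(T,\mathbf{k}) \;:\; \HT\neq\emptyset,\ k_t\ge a\text{ for all }t\ne\troot\big\}=\frac{a^2}{a^2-1}
\qquad\text{for every }a\ge2,
\end{align}
where the supremum runs over all orders, trees and ranks. Without any restriction on the ranks, the supremum is $4/3$.

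\subsection{Previous Work}
The HT format was introduced in \cite{HK,Gra}, its Gramians in \cite{Gra}, and its manifold structure in \cite{UV}. The question of which singular values can occur together in different matricizations was raised for real Tucker tensors by Hackbusch and Uschmajew \cite{HU} and studied further in \cite{HKU}. Over $\mathbb{C}$, it is the pure state quantum marginal problem, whose solution set Klyachko \cite{Kly} described by linear inequalities. Kr\"amer \cite{Kra} treated the Tensor Train format. He showed that feasibility decouples into one problem for each core, and related that problem to eigenvalues of sums of Hermitian matrices. We use the same decoupling, which also underlies the canonical form of tree tensor networks \cite{SDV}. The inequalities in these works are generated separately for each choice of dimensions, and do not by themselves give a bound on (\ref{eq:problem}) that is uniform in the ranks.

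The closest result to ours is due to Bryan, Reichstein and Van Raamsdonk \cite{BRV}, see also \cite{BLRV}. They determine the dimensions for which there is a tensor whose single-mode Gramians are all multiples of the identity, a so-called locally maximally entangled state. Together with the decoupling, their criterion decides whether $\HT$ contains a perfectly conditioned tensor. It does not say how close one can get when the criterion fails. We are not aware of an earlier universal bound in that case, even for tensors of order three.

Two of our tools are classical. Passing to an orthogonal complement is the castling transform of \cite{SK}, which is also central to \cite{BRV}. The splitting in Proposition \ref{prop:blocks} is the canonical decomposition for the generalized Kronecker quiver \cite{Kac}, which for $a=2$ is the Kronecker form of a generic matrix pencil. It has been applied to a related scaling problem in statistics in \cite{DM}.

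\subsection{Contributions and Organization}
After fixing notation in Section \ref{sec:notation}, we review the HT format and the existence theorem of \cite{BRV} in Section \ref{sec:ht}. That theorem is the only deep result that we use. Section \ref{sec:local} contains the main step. We show that one Gramian of a third-order tensor can be prescribed \emph{arbitrarily}, while the other two have condition number no larger than that of the prescribed one or $a^2/(a^2-1)$, whichever is greater. The product of defects along a path is thereby replaced by their maximum.

In Section \ref{sec:global}, we deduce the upper bound in (\ref{eq:answer}) (Theorem \ref{thm:main}) and prove the matching lower bound (Theorem \ref{thm:sharp}). We then find the optimal constant for the Tucker format (Theorem \ref{thm:tucker}) and apply our results to the regularizer and the Gauss-Newton Hessian of \cite{DH}. We work over $\R$. The three theorems hold over $\mathbb{C}$ with the same constants, since the proofs of the lower bounds carry over with conjugate transposes.

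\section{Notation}
\label{sec:notation}
Tensors are written in bold, $e_1,e_2,\dots$ are the standard basis vectors, and $\preceq$ is the positive semidefinite order. For a positive semidefinite matrix $G$, we set $\kappa(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$, which is infinite when $G$ is singular. For a positive vector $p$, we set $\kappa(p)=\kappa(\diag(p))$. Powers and quotients of vectors are taken entrywise. Throughout,
\begin{align*}
\gamma_a=\frac{a^2}{a^2-1},\qquad\text{so that}\qquad \frac{1}{\gamma_a-1}=a^2-1,\quad\frac{\gamma_a}{\gamma_a-1}=a^2 .
\end{align*}

\subsection{Matricizations and Gramians}
The matricization $C^{(t)}$ of a tensor $\tensor{C}$ has the modes in $t$ along its rows and the other modes along its columns. We write $D\times_i\tensor{C}$ for the result of applying the matrix $D$ in mode $i$. The \emph{mode-$i$ Gramian} of $\tensor{C}$ is
\begin{align*}
\Gamma_i=\Gamma_i(\tensor{C})=C^{(i)}(C^{(i)})^T.
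\end{align*}
Each $\Gamma_i$ has trace $\|\tensor{C}\|_2^2$. An orthogonal matrix applied in mode $i$ conjugates $\Gamma_i$ and leaves the other Gramians unchanged. We may therefore diagonalize each Gramian and order its eigenvalues as we like.

For $\tensor{C}\in\R^{a\times b\times c}$, let $M=C^{(1,2)}(C^{(1,2)})^T$, an operator on $\R^a\otimes\R^b$. Its two partial traces are $\Gamma_1$ and $\Gamma_2$, and it has the same nonzero eigenvalues as $\Gamma_3$. Every positive semidefinite $M$ of rank at most $c$ arises in this way.

\subsection{Scaling}
By \emph{scaling mode $i$ by a positive vector $p$}, we mean replacing $\tensor{C}$ with $\diag(p)^{1/2}\times_i\tensor{C}$. The new Gramians $\Gamma_j'$ satisfy
\begin{align}
\label{eq:scaling}
\Gamma_i'=\diag(p)^{1/2}\,\Gamma_i\,\diag(p)^{1/2},\qquad
(\min p)\,\Gamma_j\preceq\Gamma_j'\preceq(\max p)\,\Gamma_j\quad\text{for }j\neq i.
\end{align}
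Indeed, $\Gamma_j$ is a sum of positive semidefinite terms, one for each slice in mode $i$, and scaling multiplies the $l$th term by $p_l$. In particular, $\kappa(\Gamma_j')\le\kappa(p)\kappa(\Gamma_j)$.

\subsection{Complements}
Suppose that $\tensor{C}\in\R^{a\times b\times c}$ has $\Gamma_3=I$ and that $m=ab-c$ is positive. Then $M$ is an orthogonal projector of rank $c$. The projector $I-M$ defines a \emph{complement} $\tensor{C}^\perp\in\R^{a\times b\times m}$ with
\begin{align}
\label{eq:complement}
\Gamma_1(\tensor{C}^\perp)=bI-\Gamma_1(\tensor{C}),\qquad
\Gamma_2(\tensor{C}^\perp)=aI-\Gamma_2(\tensor{C}),\qquad
\Gamma_3(\tensor{C}^\perp)=I.
\end{align}

\section{Gramians of the Hierarchical Tucker Format}
\label{sec:ht}
This section collects known facts, in the form in which we need them.

\subsection{Hierarchical Tucker Format}
A dimension tree $T$ is a binary tree with root $\troot=\{1,\dots,d\}$, whose leaves are the singletons, and in which every other node $t$ is the disjoint union of its children $t_l$ and $t_r$. The HT manifold is
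\begin{align*}
\HT=\{\tensor{X}\in\R^{n_1\times\dots\times n_d}:\operatorname{rank}(X^{(t)})=k_t\ \text{ for }t\in T\setminus\troot\}.
\end{align*}
We call a node \emph{interior} if it is neither a leaf nor the root.

Every $\tensor{X}\in\HT$ has orthogonal parameters \cite{Gra,DH}. These are matrices $U_t$ with $k_t$ orthonormal columns at the leaves, transfer tensors $\tensor{B}_t\in\R^{k_{t_l}\times k_{t_r}\times k_t}$ with $\Gamma_3(\tensor{B}_t)=I$ at the interior nodes, and a matrix $B_{\troot}$. They determine $\tensor{X}$ through the recursion $U_t=(U_{t_l}\times_1U_{t_r}\times_2\tensor{B}_t)^{(1,2)}$, followed by $X^{(t_l)}=U_{t_l}B_{\troot}U_{t_r}^T$ at the root.

The children of the root have Gramians $B_{\troot}B_{\troot}^T$ and $B_{\troot}^TB_{\troot}$. At an interior node, the recursion for the Gramians in \cite{Gra,DH} can be written as
\begin{align}
\label{eq:gram}
G_{t_l}=\Gamma_1(\tensor{C}_t),\quad G_{t_r}=\Gamma_2(\tensor{C}_t),\quad G_t=\Gamma_3(\tensor{C}_t),
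\qquad\text{where }\tensor{C}_t=G_t^{1/2}\times_3\tensor{B}_t .
\end{align}
For any orthogonal parameters, $G_t$ and $X^{(t)}(X^{(t)})^T$ have the same nonzero eigenvalues.

\begin{defn}
A tuple of dimensions, or \emph{format}, is \emph{admissible} if no entry exceeds the product of the others. The ranks $\mathbf{k}$ are admissible if $k_{\{i\}}\le n_i$ for all $i$, the children of the root have equal ranks, and $(k_{t_l},k_{t_r},k_t)$ is admissible at each interior node.
\end{defn}

Admissibility is necessary for $\HT\neq\emptyset$, since the Gramians in (\ref{eq:gram}) are nonsingular. It is also sufficient, as Theorem \ref{thm:main} will show again.

\subsection{Flat formats}
\begin{defn}
A nonzero tensor is \emph{flat} if every $\Gamma_i$ is a multiple of the identity. A format is flat if it contains a flat real tensor.
\end{defn}

\begin{proposition}[\cite{BRV}]
\label{prop:brv}
If $2\le n_1\le\dots\le n_d$ and $n_d\le\frac12n_1\cdots n_{d-1}$, then $(n_1,\dots,n_d)$ is flat.
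\end{proposition}

The result is stated over $\mathbb{C}$ in \cite{BRV}. We recall the standard passage to $\R$ in Appendix \ref{app:real}.

\begin{proposition}
\label{prop:flat}
Flatness does not depend on the order of the dimensions, and the following hold.
\begin{enumerate}
\item The format $(a,b,ab)$ is flat. In particular, so is $(1,b,b)$.
\item If $(a,b,c)$ is flat and $c<ab$, then $(a,b,ab-c)$ is flat.
\item If $2\le a\le b\le c\le(a-1)b$, then $(a,b,c)$ is flat.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), take $M=I$. Statement (2) follows from (\ref{eq:complement}). In (3), if $c\le ab/2$, we apply Proposition \ref{prop:brv}. Otherwise $b\le ab-c<ab/2$, so we apply it to $(a,b,ab-c)$ and use (2).
\end{proof}

\section{Conditioning of a Single Transfer Tensor}
\label{sec:local}
In this section, we construct third-order tensors with one prescribed Gramian. We start from one of two model tensors, according to the sign of $b^2+c^2-abc$.

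\subsection{Two model tensors}
For fixed $a\ge2$, define
\begin{align*}
f_0=0,\quad f_1=1,\quad f_{i+2}=af_{i+1}-f_i,\qquad s_i=f_{i+1}/f_i\quad(i\ge1).
\end{align*}
By induction, $f_i$ is strictly increasing and $f_{i+1}^2-f_if_{i+2}=1$. Since $f_2=a$, it follows that
\begin{align}
\label{eq:slopes}
s_i-s_{i+1}=\frac{1}{f_if_{i+1}},\qquad
1<\frac{s_i}{s_{i+1}}=\frac{f_{i+1}^2}{f_{i+1}^2-1}\le\gamma_a\qquad(i\ge1).
\end{align}
Moreover, $s_{i+1}=a-1/s_i$. Thus $s_i$ decreases from $s_1=a$ to the larger root $s_\infty$ of $s^2-as+1$.

\begin{proposition}
\label{prop:blocks}
Each format $(a,f_i,f_{i+1})$ with $i\ge1$ is flat. If $1\le b\le c\le ab$ and $b^2+c^2>abc$, then for some $i\ge1$ and some integers $u,v\ge0$,
\begin{align*}
(b,c)=u\,(f_i,f_{i+1})+v\,(f_{i+1},f_{i+2}).
\end{align*}
\end{proposition}
\begin{proof}
The format $(a,1,a)$ is flat. Proposition \ref{prop:flat}(2) passes from $(a,f_{i+1},f_i)$ to $(a,f_{i+1},f_{i+2})$, which proves the first statement. The hypotheses of the second give $s_\infty<c/b\le s_1$, so $s_{i+1}\le c/b\le s_i$ for some $i\ge 1$. Hence $(b,c)$ is a nonnegative combination of the two vectors. The coefficients are integers because the determinant of these vectors is $-1$.
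\end{proof}

Given $u$ tensors of format $(a,f_i,f_{i+1})$ and $v$ tensors of format $(a,f_{i+1},f_{i+2})$, we form their \emph{block sum} in $\R^{a\times b\times c}$ by placing them block diagonally in modes $2$ and $3$. Its Gramian $\Gamma_1$ is the sum of the mode-$1$ Gramians of the blocks, while $\Gamma_2$ and $\Gamma_3$ are block diagonal. We call $s_i$ and $s_{i+1}$ the \emph{slopes} of the two kinds of blocks.

For the opposite sign, two of the Gramians can be made multiples of the identity, with the third very close to one.

\begin{proposition}
\label{prop:twoflat}
Let $a\ge2$ and $b,c\ge1$ satisfy $b^2+c^2\le abc$. Then there is a $\tensor{C}\in\R^{a\times b\times c}$ with
\begin{align*}
\Gamma_2=cI,\qquad\Gamma_3=bI,\qquad\lambda_{\max}(\Gamma_1)-\lambda_{\min}(\Gamma_1)\le1 .
\end{align*}
\end{proposition}
\begin{proof}
We use induction on $b+c$, and assume by symmetry that $b\le c$.

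Suppose first that $c>ab/2$, and let $m=ab-c$. The hypothesis reads $b^2\le cm$, so $1\le m<c$ and $b^2+m^2\le abm$. Let $\tensor{C}'$ be the tensor given by induction for $(a,b,m)$, and put $\tensor{C}=\sqrt b\,(\tensor{C}'/\sqrt b)^\perp$. By (\ref{eq:complement}), this tensor has $\Gamma_1=b^2I-\Gamma_1(\tensor{C}')$, $\Gamma_2=cI$ and $\Gamma_3=bI$, as required.

Now suppose that $c\le ab/2$. Here we specify $\tensor{C}$ through the operator $C^{(2,3)}(C^{(2,3)})^T$ on $\R^b\otimes\R^c$. If $a\ge bc$, we take the identity, for which the eigenvalues of $\Gamma_1$ lie in $\{0,1\}$. Assume then that $a<bc$, which forces $b\ge2$. If $a\le c$, the format is flat by Proposition \ref{prop:brv}. If $c<a\le(b-1)c$, it is flat by Proposition \ref{prop:flat}(3). In both cases a multiple of a flat tensor suffices.

In the remaining case, $1\le bc-a\le c-1$. The vectors
\begin{align*}
w_j^\pm=(e_1\otimes e_j\pm e_2\otimes e_{j+1})/\sqrt2,\qquad j=1,\dots,bc-a,
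\end{align*}
are orthonormal, and $w_j^+(w_j^+)^T$ has the same partial traces as $w_j^-(w_j^-)^T$. Therefore
\begin{align*}
I+\sum_{j}\big(w_j^+(w_j^+)^T-w_j^-(w_j^-)^T\big)
\end{align*}
has partial traces $cI$ and $bI$. Its rank is $a$ and its nonzero eigenvalues lie in $\{1,2\}$.
\end{proof}

\subsection{Prescribing one Gramian}
When the complement is small, scaling one of the first two modes affects the other much less than (\ref{eq:scaling}) suggests.

\begin{proposition}
\label{prop:damp}
Let $\gamma>1$ and let $\tensor{C}\in\R^{n\times n'\times c}$ have $c<nn'$ and $\Gamma_3=I$. Suppose that the extreme eigenvalues $\sigma_-\le\sigma_+$ of $\Gamma_2(\tensor{C}^\perp)=nI-\Gamma_2$ satisfy
\begin{align}
\label{eq:damp}
(\gamma+1)\sigma_++\frac{\sigma_+-\sigma_-}{\gamma-1}\le n .
\end{align}
Then scaling mode $1$ by any $p$ with $\kappa(p)\le\gamma$ gives $\kappa(\Gamma_2')\le\gamma$ and $\kappa(\Gamma_3')\le\gamma$. The same holds with modes $1$ and $2$ exchanged.
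\end{proposition}
\begin{proof}
The bound for $\Gamma_3'$ is (\ref{eq:scaling}). Normalize $\min p=1$ and let $P=\sum_lp_l\ge n$. The projectors of $\tensor{C}$ and $\tensor{C}^\perp$ sum to the identity. Hence $\Gamma_2'=PI-N$, where $N$ is the mode-$2$ Gramian of $\tensor{C}^\perp$ after the same scaling. By (\ref{eq:scaling}), $\sigma_-I\preceq N\preceq\gamma\sigma_+I$, so the eigenvalues of $\Gamma_2'$ lie in $[P-\gamma\sigma_+,P-\sigma_-]$. Multiplying (\ref{eq:damp}) by $\gamma-1$ gives $\gamma^2\sigma_+-\sigma_-\le(\gamma-1)P$. Since $\sigma_-<n$, we obtain $0<P-\sigma_-\le\gamma(P-\gamma\sigma_+)$.
\end{proof}

We can now prove the main step.

\begin{proposition}
\label{prop:local}
Let $2\le a\le b\le c\le ab$. Choose any one of the three modes and a positive vector $p$ of the corresponding length. Then there is a $\tensor{C}\in\R^{a\times b\times c}$ whose Gramian in that mode is $\diag(p)$ and whose other two Gramians have condition number at most $\max\{\kappa(p),\gamma_a\}$.
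\end{proposition}
\begin{proof}
Write $\gamma=\gamma_a$. We are free to reorder $p$ and to multiply it by a positive constant. It also suffices to treat $\kappa(p)\le\gamma$. Indeed, if $\kappa(p)>\gamma$, choose $\theta\in(0,1)$ with $\kappa(p)^\theta=\gamma$, construct a tensor for $p^\theta$, and scale the prescribed mode by $p^{1-\theta}$. By (\ref{eq:scaling}), the other condition numbers are then at most $\gamma\,\kappa(p)^{1-\theta}=\kappa(p)$.

If the format is flat, we scale a flat tensor by $p$. So assume that it is not flat. By Proposition \ref{prop:flat},
\begin{align*}
m=ab-c\quad\text{satisfies}\quad1\le m<b .
\end{align*}

\medskip
\noindent\textbf{Case 1: $b^2+c^2>abc$.} Let $i,u,v$ be as in Proposition \ref{prop:blocks}.

\smallskip
\noindent\emph{Mode $2$ or $3$ is prescribed.} Consider mode $2$. Take a block sum of flat tensors, each normalized to have $\Gamma_2=I$. A block of slope $s$ then has $\Gamma_3=I/s$. Assign the largest entries of $p$ to the blocks of slope $s_i$ and the others to the blocks of slope $s_{i+1}$, and scale mode $2$. Since $\Gamma_1$ was a multiple of the identity, $\kappa(\Gamma_1')\le\gamma$.

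By (\ref{eq:scaling}), applied to each block, every eigenvalue of $\Gamma_3'$ has the form $x/s$. Here $s$ is the slope of a block and $x$ lies between the smallest and largest entries assigned to that block. Two eigenvalues with the same slope differ by a factor of at most $\gamma$. Two eigenvalues $x/s_i$ and $x'/s_{i+1}$ have the ratio
\begin{align*}
\frac{x}{x'}\cdot\frac{s_{i+1}}{s_i}.
\end{align*}
The first factor lies in $[1,\gamma]$ by our assignment, and the second lies in $[1/\gamma,1]$ by (\ref{eq:slopes}). Thus $\kappa(\Gamma_3')\le\gamma$.

For mode $3$, we exchange modes $2$ and $3$ in this argument and replace the slopes by their reciprocals. The largest entries now go to the blocks of slope $s_{i+1}$.

\smallskip
\noindent\emph{Mode $1$ is prescribed and $a=2$.} Here $f_j=j$, and we may take $p=(1+\delta,1-\delta)$ with $0\le\delta<1$. Consider the tensor of format $(2,r,r+1)$ whose nonzero entries are
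\begin{align*}
\tensor{C}_{1,j,j}=\sqrt{\frac{r+1-(1-\delta)j}{r}},\qquad
\tensor{C}_{2,j,j+1}=\sqrt{\frac{(1-\delta)j}{r}},\qquad j=1,\dots,r .
\end{align*}
Any two of these positions differ in at least two indices, so all three Gramians are diagonal. They are
\begin{align*}
\Gamma_1=\frac{r+1}{2}\diag(p),\qquad\Gamma_2=s_rI,\qquad
\Gamma_3=\diag\Big(1+\frac\delta r,\dots,1+\frac\delta r,\,1-\delta\Big).
\end{align*}
Take the block sum of $u$ such tensors with $r=i$ and $v$ with $r=i+1$. Then $\Gamma_1$ is a multiple of $\diag(p)$, $\kappa(\Gamma_2)\le s_i/s_{i+1}\le\gamma$, and $\kappa(\Gamma_3)\le\kappa(p)$.

\smallskip
\noindent\emph{Mode $1$ is prescribed, $a\ge3$ and $i=1$.} Here $c/b\ge s_2=a-1/a$, that is, $am\le b$. For $x\ge0$, let
\begin{align*}
q_l=\frac{p_l+x}{b}\quad(l=1,\dots,a),\qquad h=\Big(\sum_{l}q_l^{-1}\Big)^{-1}.
\end{align*}
The continuous function $mh-x$ is positive at $x=0$. It is negative for large $x$, because $mh/x\to m/(ab)<1$. We fix $x>0$ with $x=mh$, and note that $\kappa(q)\le\kappa(p)$. The vectors
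\begin{align*}
w_j=\sum_{l=1}^a\sqrt{h/q_l}\;e_l\otimes e_{(j-1)a+l}\in\R^a\otimes\R^b,\qquad j=1,\dots,m,
\end{align*}
are orthonormal. Take the tensor with $M=I-\sum_jw_jw_j^T$ and $\Gamma_3=I$, and scale mode $1$ by $q$. Then
\begin{align*}
\Gamma_1'=\diag(bq_l-mh)=\diag(p),\qquad\kappa(\Gamma_3')\le\kappa(q)\le\gamma.
\end{align*}
With $Q=\sum_lq_l$, the matrix $\Gamma_2'$ is diagonal with entries in $\{Q-h,Q\}$. The inequality between the harmonic and arithmetic means gives $h\le Q/a^2$, and so $\kappa(\Gamma_2')\le\gamma$.

\smallskip
\noindent\emph{Mode $1$ is prescribed, $a\ge3$ and $i\ge2$.} Take a block sum of flat tensors, each normalized to have $\Gamma_3=I$. Then $\Gamma_1$ is a multiple of the identity. The eigenvalues of $aI-\Gamma_2$ are among $a-s_i=1/s_{i-1}$ and $a-s_{i+1}=1/s_i$. These are less than $1/2$, because $s_\infty>2$. By (\ref{eq:slopes}), they differ by at most $1/(f_2f_3)=1/(a(a^2-1))$. The left side of (\ref{eq:damp}) is therefore at most $(\gamma+1)/2+1/a<a$. We scale mode $1$ by $p$ and apply Proposition \ref{prop:damp}.

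\medskip
\noindent\textbf{Case 2: $b^2+c^2\le abc$.} We have $a\ge3$, since $a=2$ would give the flat format $(2,b,b)$. Also $b^2\le cm<abm$, so $m>b/a\ge1$. We claim that
\begin{align}
\label{eq:room}
b-m\ge1+a^2/b .
\end{align}
By Proposition \ref{prop:flat}(2), the format $(a,b,m)$ is not flat. Suppose that $m=2$. The formats $(2,a,a)$ and $(2,a,a+1)$ are flat by Propositions \ref{prop:flat}(3) and \ref{prop:blocks}, so $b\ge a+2$. Hence $b-a^2/b\ge4-4/(a+2)>3$, which is (\ref{eq:room}). If $m\ge3$, then Proposition \ref{prop:flat}(3) gives $b>2\max\{a,m\}$. Hence $b-m>b/2>a>1+a/2>1+a^2/b$, and the claim is proved.

Let $\tensor{C}$ be the tensor of Proposition \ref{prop:twoflat} divided by $\sqrt b$, so that
\begin{align}
\label{eq:model}
\Gamma_3=I,\qquad\Gamma_2=(c/b)I,\qquad\lambda_{\max}(\Gamma_1)-\lambda_{\min}(\Gamma_1)\le1/b .
\end{align}
By (\ref{eq:complement}), the matrix $bI-\Gamma_1$ is positive semidefinite with trace $m$. In particular, $\lambda_{\min}(\Gamma_1)\ge b-m$.

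\smallskip
\noindent\emph{Mode $1$ is prescribed.} By (\ref{eq:room}), $\lambda_{\min}(\Gamma_1)\ge a^2/b$, and so $\kappa(\Gamma_1)\le1+1/a^2\le\gamma$. Arrange that $\Gamma_1=\diag(g)$, with $g$ and $p$ both nonincreasing. For $j<l$,
\begin{align*}
\frac{p_j/g_j}{p_l/g_l}=\frac{p_j}{p_l}\cdot\frac{g_l}{g_j}\in[1/\gamma,\gamma],
\end{align*}
since the first factor lies in $[1,\gamma]$ and the second in $[1/\gamma,1]$. Thus $\kappa(p/g)\le\gamma$, and scaling mode $1$ by $p/g$ gives the required tensor.

\smallskip
\noindent\emph{Mode $2$ is prescribed.} The extreme eigenvalues of $bI-\Gamma_1$ satisfy $\sigma_+-\sigma_-\le1/b$ and $\sigma_+\le m/a+1/b\le(m+1)/a$. Since $\gamma+1\le a$, the left side of (\ref{eq:damp}) is at most $m+1+a^2/b$. This is at most $b$, by (\ref{eq:room}). We scale mode $2$ by $p$ and apply Proposition \ref{prop:damp} with modes $1$ and $2$ exchanged.

\smallskip
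\noindent\emph{Mode $3$ is prescribed.} The columns of $C^{(1,2)}$ form an orthonormal basis of a subspace $E\subset\R^a\otimes\R^b$ of codimension $m$. Any other orthonormal basis of $E$ also satisfies (\ref{eq:model}). For each $l=1,\dots,a$, the space $E\cap(e_l\otimes\R^b)$ has dimension at least $b-m$, and we choose a group of $b-m$ orthonormal vectors in it. Different groups are orthogonal to each other. We complete these $a(b-m)$ vectors to an orthonormal basis of $E$ and use it as the columns of $C^{(1,2)}$.

Let $p$ be nonincreasing with $\min p=1$. Assign the entries $p_l,p_{a+l},\dots,p_{(b-m-1)a+l}$ to the $l$th group, and let $x_l$ be their sum. Assign the remaining entries to the remaining columns, and scale mode $3$. Then $\Gamma_3'$ has eigenvalues $p$, and $\kappa(\Gamma_2')\le\gamma$ by (\ref{eq:scaling}).

It remains to bound $\kappa(\Gamma_1')$. We have $x_1\ge\dots\ge x_a\ge b-m$. Since $p_{ja+1}\le p_{ja}$, we also have $x_1-x_a\le p_1-p_{(b-m)a}\le\gamma-1$. Before scaling, the columns in the groups contribute $(b-m)I$ to $\Gamma_1$, and the other columns contribute $N=\Gamma_1-(b-m)I\succeq0$. Therefore
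\begin{align*}
\diag(x_l)+N\preceq\Gamma_1'\preceq\diag(x_l)+\gamma N .
\end{align*}
Let $y=\lambda_{\min}(N)$, so that $\lambda_{\min}(\Gamma_1')\ge x_a+y$. Using (\ref{eq:model}) and then (\ref{eq:room}), we find
\begin{align*}
\lambda_{\max}(\Gamma_1')\le x_a+\gamma-1+\gamma\Big(y+\frac1b\Big)
=x_a+\gamma y+(\gamma-1)\Big(1+\frac{a^2}{b}\Big)\le\gamma(x_a+y).
\end{align*}
Hence $\kappa(\Gamma_1')\le\gamma$, which completes the proof.
\end{proof}

\section{Conditioning on the HT Manifold}
\label{sec:global}
\subsection{A bound for all trees and ranks}
Proposition \ref{prop:local} returns Gramians that obey the same bound as the one it receives. We can therefore apply it from node to node without loss.

\begin{thm}
\label{thm:main}
Let $T$ be a dimension tree with admissible ranks $\mathbf{k}$. Let $a\ge2$ be an integer such that every $k_t$ is either $1$ or at least $a$. Then there is an $\tensor{X}\in\HT$ with
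\begin{align*}
\kappa(G_t)\le\frac{a^2}{a^2-1}\le\frac43\qquad\text{for all }t\in T\setminus\troot .
\end{align*}
More generally, for any node $t_0\neq\troot$ and any positive $p\in\R^{k_{t_0}}$, there is an $\tensor{X}\in\HT$ such that $G_{t_0}$ has eigenvalues $p$ and $\kappa(G_t)\le\max\{\kappa(p),\gamma_a\}$ for all $t\ne\troot$.
\end{thm}
\begin{proof}
The first statement follows from the second by taking $p$ constant. Let $\beta=\max\{\kappa(p),\gamma_a\}$. Identify each $t\ne\troot$ with the edge joining it to its parent. Delete the root and merge its two edges, which have the same rank. Each interior node is now a vertex of degree three.

We attach to every edge $t$ a positive vector $p_t\in\R^{k_t}$ with $\kappa(p_t)\le\beta$. Start with $p_{t_0}=p$ and visit the interior nodes in order of their distance from the edge $t_0$. On reaching a node $t$, exactly one of $p_{t_l},p_{t_r},p_t$ has been chosen.

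If one of the three ranks at $t$ is $1$, then the other two are equal and the format is flat, so we scale a flat tensor by the chosen vector. Otherwise, the smallest of the three ranks is some $a'\ge a$, and we apply Proposition \ref{prop:local}, noting that $\gamma_{a'}\le\gamma_a$. In both cases, after diagonalizing the two new Gramians, we have a tensor $\tensor{C}_t\in\R^{k_{t_l}\times k_{t_r}\times k_t}$ with Gramians $\diag(p_{t_l})$, $\diag(p_{t_r})$ and $\diag(p_t)$. All three have condition number at most $\beta$.

Now set $\tensor{B}_t=\diag(p_t)^{-1/2}\times_3\tensor{C}_t$ at the interior nodes. Set $B_{\troot}=\diag(q)^{1/2}$, where $q$ is the vector on the merged edge, and take any matrices with orthonormal columns at the leaves. These are orthogonal parameters. Applying (\ref{eq:gram}) from the root downwards gives $G_t=\diag(p_t)$ for all $t\neq\troot$. As these matrices are nonsingular, the resulting tensor lies in $\HT$.
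\end{proof}

The choice $a=2$ is always allowed. In terms of singular values, every nonempty HT manifold thus contains a tensor with $\sigma_1(X^{(t)})\le(2/\sqrt3)\,\sigma_{k_t}(X^{(t)})$ for all $t\neq\troot$.

\begin{remark}
The theorem extends to tree tensor networks with vertices of any degree. Suppose that the ranks $k_1\le\dots\le k_r$ around a vertex form an admissible tuple, with $r\ge4$. Split off the first two edges using a new edge of rank $k'=\min\{k_1k_2,\,k_3\cdots k_r\}$. Both $(k_1,k_2,k')$ and $(k',k_3,\dots,k_r)$ are admissible, and $k'$ is either $1$ or at least $a$. Repeating this step reduces the problem to a binary tree.
\end{remark}

\subsection{Optimality of the constant}
The lower bounds rest on one elementary obstruction.

\begin{proposition}
\label{prop:obstruction}
Let $\tensor{C}\in\R^{a\times b\times c}$ have $\Gamma_3$ nonsingular, and suppose that $a(ab-c)<b$. Then $\lambda_{\max}(\Gamma_2)$ is at least the sum of the $a$ smallest eigenvalues of $\Gamma_3$.
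\end{proposition}
\begin{proof}
The kernel of $M$ has a basis of $ab-c$ vectors, which we regard as $a\times b$ matrices. Together they have fewer than $b$ rows, so some unit vector $v\in\R^b$ is orthogonal to all of these rows. The orthonormal vectors $e_l\otimes v$ then lie in the range of $M$, on which $M$ has the eigenvalues of $\Gamma_3$. Since
\begin{align*}
v^T\Gamma_2v=\sum_{l=1}^a(e_l\otimes v)^TM(e_l\otimes v),
\end{align*}
the claim follows from Ky Fan's minimum principle.
\end{proof}

At a single node, two Gramians can share this defect. Along a chain of nodes, each Gramian is pushed up at the top of its spectrum by one neighbour and down at the bottom by the other, and the benefit of sharing disappears.

\begin{thm}
\label{thm:sharp}
For all $a\ge2$ and $N\ge2$, there are a dimension tree of order $d=2N$ with $n_1=\dots=n_d=a$ and admissible ranks, all at least $a$, such that
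\begin{align*}
\kappa^*(T,\mathbf{k})\ge3^{-1/N}\,\frac{a^2}{a^2-1}.
\end{align*}
The bound involves only the Tensor Train matricizations $X^{(\{1,\dots,j\})}$.
\end{thm}
\begin{proof}
Define $r_1=a$ and $r_{j+1}=ar_j-\lfloor(r_j-1)/a\rfloor$. Let $T$ consist of the root, the leaves, and the nodes $\{1,\dots,j\}$ and $\{d-j+1,\dots,d\}$ for $j\le N$. Give the leaves rank $a$, and give both nodes of size $j$ rank $r_j$. These ranks are admissible, since $a\le r_j\le r_{j+1}\le ar_j$.

Put $\omega=a-1/a\ge3/2$. Then $r_{j+1}\le\omega r_j+1$, so $r_{j+1}+2\le\omega(r_j+2)$. It follows that $r_N\le(a+2)\,\omega^{N-1}$.

Let $\tensor{X}\in\HT$ have unit norm, and write $G_j$ for the Gramian at $\{1,\dots,j\}$. We have $a(ar_j-r_{j+1})<r_j$. By (\ref{eq:gram}) and Proposition \ref{prop:obstruction},
\begin{align*}
\lambda_{\max}(G_j)\ge a\,\lambda_{\min}(G_{j+1}),\qquad j=1,\dots,N-1.
\end{align*}
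All Gramians have trace $1$, so $\lambda_{\min}(G_1)\le1/a$ and $\lambda_{\max}(G_N)\ge1/r_N$. Since $a/\omega=\gamma_a$, we obtain
\begin{align*}
\prod_{j=1}^N\kappa(G_j)=\frac{\lambda_{\max}(G_N)}{\lambda_{\min}(G_1)}\prod_{j=1}^{N-1}\frac{\lambda_{\max}(G_j)}{\lambda_{\min}(G_{j+1})}
\ge\frac{a^N}{r_N}\ge\frac{a}{a+2}\,\gamma_a^{N-1}\ge\frac{\gamma_a^N}{3}.
\end{align*}
The largest of the $N$ factors on the left is therefore at least $3^{-1/N}\gamma_a$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:sharp} together prove (\ref{eq:answer}).

\subsection{The Tucker format}
With only one core, the defect can always be shared, and the constant $4/3$ is replaced by its square root. This gives a quantitative counterpart to the existence criterion of \cite{BRV}.

\begin{thm}
\label{thm:tucker}
Every admissible format $(n_1,\dots,n_d)$ contains a tensor with $\kappa(\Gamma_i)\le2/\sqrt3$ for all $i$. For the format $(2,3,5)$, no smaller bound is possible.
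\end{thm}
\begin{proof}
We discard modes of size $1$ and assume that $2\le n_1\le\dots\le n_d$. The case $d\le2$ is trivial.

Let $d=3$, with format $(a,b,c)$. If $a\ge3$, Proposition \ref{prop:local} gives the bound $9/8<2/\sqrt3$. If $a=2$ and $b=c$, the format is flat. If $a=2$ and $b<c$, then $b^2+c^2>2bc$, and we take the block sum of flat tensors from Proposition \ref{prop:blocks}. We normalize each block of slope $s$ to have $\Gamma_2=s^{1/2}I$ and $\Gamma_3=s^{-1/2}I$. By (\ref{eq:slopes}), all condition numbers are at most $\gamma_2^{1/2}=2/\sqrt3$.

Let $d\ge4$ and $n'=n_1\cdots n_{d-2}$. By Proposition \ref{prop:brv}, we may assume that $n_d>n'n_{d-1}/2\ge n'$. Then $(n',n_{d-1},n_d)$ is admissible. Take a tensor of this format as above and split its first mode into $d-2$ modes. The Gramians of the new modes are partial traces of the Gramian of the old one, and a partial trace does not increase the condition number.

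Finally, let $\tensor{C}\in\R^{2\times3\times5}$ have unit norm, with $\kappa(\Gamma_2)$ and $\kappa(\Gamma_3)$ at most $\beta$. Then $\lambda_{\max}(\Gamma_2)\le\beta/(\beta+2)$, while the two smallest eigenvalues of $\Gamma_3$ sum to at least $2/(3\beta+2)$. Proposition \ref{prop:obstruction} gives $\beta(3\beta+2)\ge2(\beta+2)$, that is, $\beta^2\ge4/3$.
\end{proof}

\subsection{Regularization and the Gauss-Newton Hessian}
We return to the two constructions of \cite{DH} that motivated (\ref{eq:problem}). The Gauss-Newton Hessian $H_{GN}$ of that paper is block diagonal on the horizontal space. It acts as the identity at the root and as multiplication by $G_t$ at every other node. The block at $t\ne\troot$ has positive dimension when $k_t<n_i$ at a leaf $t=\{i\}$, or $k_t<k_{t_l}k_{t_r}$ at an interior node. We assume that there is such a node, and let $k_-$ and $k_+$ be the smallest and largest ranks among these nodes.

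\begin{proposition}
Let $T$, $\mathbf{k}$ and $a$ be as in Theorem \ref{thm:main}, and let $R_0=2\big((2d-2)\sum_{t\ne\troot}k_t^2\big)^{1/2}$. Then
\begin{align*}
R_0\le\inf_{\HT}R\le\frac{\gamma_a+1}{2\sqrt{\gamma_a}}\,R_0<1.011\,R_0,
\qquad
\frac{k_+}{k_-}\le\inf_{\HT}\kappa(H_{GN})\le\gamma_a^2\,\frac{k_+}{k_-}\le\frac{16}{9}\,\frac{k_+}{k_-}.
\end{align*}
\end{proposition}
\begin{proof}
There are $2d-2$ nodes other than the root, and $\tr(G_t)=\|\tensor{X}\|_2^2$ at each of them. The minimum of (\ref{eq:reg}) over the multiples of $\tensor{X}$ is therefore
\begin{align*}
2\Big((2d-2)\sum_{t\neq\troot}\tr(G_t)\tr(G_t^{-1})\Big)^{1/2}.
\end{align*}
By the Cauchy--Schwarz inequality, $\tr(G_t)\tr(G_t^{-1})\ge k_t^2$. For the tensor of Theorem \ref{thm:main}, the Kantorovich inequality bounds the same product from above by $k_t^2(\gamma_a+1)^2/(4\gamma_a)$. This proves the first statement.

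The eigenvalues of $G_t$ have mean $\|\tensor{X}\|_2^2/k_t$. Hence $\lambda_{\max}(H_{GN})\ge\|\tensor{X}\|_2^2/k_-$ and $\lambda_{\min}(H_{GN})\le\|\tensor{X}\|_2^2/k_+$ at every point of $\HT$. For the tensor of Theorem \ref{thm:main}, normalized so that $\|\tensor{X}\|_2^2=k_-$, all eigenvalues of $H_{GN}$ lie in $[k_-/(\gamma_ak_+),\gamma_a]$.
\end{proof}

\section{Conclusions and discussion}
We have shown that no choice of dimension tree or admissible ranks forces the Gramians of an HT tensor to be ill conditioned. The exact worst case is $a^2/(a^2-1)$, where $a$ is the smallest rank greater than one. The aim of Gramian regularization is therefore attainable on every HT manifold. A defect can only arise at a node whose sorted ranks $a\le b\le c$ satisfy $(a-1)b<c<ab$. This does not occur for the ranks in the seismic experiments of \cite{DH}. For tensor trains with mode size $2$, on the other hand, this range contains every increase in rank other than an exact doubling.

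Some questions remain. Our construction is explicit except for the flat tensors of Proposition \ref{prop:brv}, for which we rely on an existence theorem. They can be approximated by alternating scaling \cite{BGOWW}. We have determined the supremum of $\kappa^*(T,\mathbf{k})$, but not its value for each tree and choice of ranks. Finally, we have bounded the minimum value of $R$, but we do not know whether the minimizers of $R$ themselves obey a universal bound on $\max_t\kappa(G_t)$.

\appendix
\section{Real flat tensors}
\label{app:real}
Under the hypothesis of Proposition \ref{prop:brv}, it is shown in \cite{BRV} that the geometric invariant theory quotient of $\mathbb{P}(\mathbb{C}^{n_1}\otimes\dots\otimes\mathbb{C}^{n_d})$ by $\prod_i\mathrm{SL}(n_i,\mathbb{C})$ is nonempty. This means that there is an invariant homogeneous polynomial $F\neq0$ of positive degree. We now apply the argument of Kempf and Ness \cite{KN} over $\R$.

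A nonzero polynomial cannot vanish on all real tensors, so $F(\tensor{Y})\ne0$ for some real $\tensor{Y}$. Since $F$ is constant on the closure of the $\prod_i\mathrm{SL}(n_i,\R)$-orbit of $\tensor{Y}$, this closure does not contain $0$. Let $\tensor{C}$ be a point of least norm in it. For every symmetric matrix $S$ with trace zero, the tensors $e^{\tau S}\times_i\tensor{C}$ also lie in the closure, and so
\begin{align*}
0=\frac{d}{d\tau}\big\|e^{\tau S}\times_i\tensor{C}\big\|_2^2\,\Big|_{\tau=0}=2\tr\big(S\,\Gamma_i(\tensor{C})\big).
\end{align*}
Hence every $\Gamma_i(\tensor{C})$ is a multiple of the identity, and $\tensor{C}$ is flat.

\end{document}
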